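# Probability-Flow Distillation: A Short Proof of Faster KL Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Score Distillation (VSD) and Probability-Flow Distillation (PFD) move particles along the same score difference, but reach the noisy state in different ways. Ramanan & Rajagopalan (2026) showed that PFD lowers the KL divergence to the target at least as fast as VSD at small noise levels, and that the gap is governed by the Hessian of the log-density ratio. Their proof goes through a Langevin generator and its Dirichlet energy. We give a shorter one. The two noisy states have the same law, so expanding a square turns the gap into a difference of two mean-square increments. One application of the chain rule to each increment then identifies the leading term. We recover the same constant and the same order of error, and we also settle the case in which the leading term is zero.

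## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) provide the score of a target distribution at every noise level. Score distillation (Poole et al., 2022) uses these scores to optimize a set of particles. In Variational Score Distillation (VSD) (Wang et al., 2023), a particle is perturbed with Gaussian noise, and its update is the difference between the target score and the particle score at the perturbed point. Probability-Flow Distillation (PFD) (Ramanan & Rajagopalan, 2026) evaluates this difference at the point reached by the probability-flow ODE (PF-ODE) instead.

The main guarantee for PFD is Theorem 5 of Ramanan & Rajagopalan (2026), which compares the rates at which the two methods reduce the KL divergence. The only earlier proof we know of is in their Appendix E. It expands both velocity fields, recognizes the leading difference as a Langevin generator applied to the score difference, puts the generator in divergence form, and integrates by parts to obtain a square.

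In this work, we form the square first, using the fact that the PF-ODE and the Gaussian perturbation have the same marginals. This device is classical. It is how the Dirichlet form of a stationary Markov chain is written as a mean-square increment (Levin & Peres, 2017, Chapter 13). Equality in law plays a similar role in the method of exchangeable pairs (Stein, 1986), especially in the version of Röllin (2008). Our contribution is to apply it to the two couplings above. Neither velocity field then needs to be expanded, and the only Taylor coefficients we compute are of first order.

## 2 Preliminaries

### 2.1 Two couplings with the same marginals

We fix the optimization time $\tau$ and drop it from the notation. Let $p_0$ and $q_0$ be the target and particle densities on $\mathbb{R}^d$, and let $p_t$ and $q_t$ be their convolutions with $\mathcal{N}(0,t^2I_d)$. This definition makes sense for negative $t$ as well, and is even in $t$. Throughout, $x_0\sim q_0$ and $\epsilon\sim\mathcal{N}(0,I_d)$ are independent.

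Let $\Phi_t$ be the flow map, from time $0$ to time $t$, of the PF-ODE

$$
\frac{\mathrm{d}x}{\mathrm{d}t}=u_t(x),\qquad u_t=-t\,\nabla\log q_t. \tag{1}
$$

Its defining property is that $\Phi_t(x_0)$ has law $q_t$, just as $x_0+t\epsilon$ does (Song et al., 2021).[^1] Write $G_t=\nabla\log p_t-\nabla\log q_t$ for the score difference, and set

$$
a_t=G_t(x_0+t\epsilon),\qquad b_t=G_t(\Phi_t(x_0)). \tag{2}
$$

Then $a_t$ and $b_t$ have the same law, and $a_0=b_0=G_0(x_0)$. Given an integrable weight $w>0$ and a noise range $[0,\eta]$, the two methods move a particle with the velocities

$$
v_{\mathrm{VSD}}(x_0)=\int_0^\eta w(t)\,\mathbb{E}_\epsilon[a_t]\,\mathrm{d}t,
\qquad
v_{\mathrm{PFD}}(x_0)=\int_0^\eta w(t)\,b_t\,\mathrm{d}t. \tag{3}
$$

[^1]: Precisely, suppose a weakly continuous curve of probability measures solves $\partial_tq_t=-\nabla\cdot(q_tu_t)$ on $[0,T]$, with $u$ of class $C^1$ and $\int_0^T\!\int\|u_t\|q_t<\infty$. Then the flow exists on $[0,T]$ from $q_0$-almost every point and pushes $q_0$ to $q_t$ (Ambrosio et al., 2008, Proposition 8.1.8). Here the equation is the heat equation $\partial_tq_t=t\Delta q_t$, and $\int\|u_t\|q_t=t\int\|\nabla q_t\|\le\mathbb{E}\|\epsilon\|$.

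### 2.2 Rate of change of the KL divergence

Under a velocity $v$, the particle density changes at the rate $-\nabla\cdot(q_0v)$. This gives the standard first-variation formula for $D_{\mathrm{KL}}(q_0\,\|\,p_0)$ (see, e.g., Weber, 2023):

$$
\frac{\mathrm{d}D_{\mathrm{KL}}}{\mathrm{d}\tau}
=\int\log\frac{p_0}{q_0}\;\nabla\cdot(q_0v)
=-\,\mathbb{E}\big\langle v(x_0),\,G_0(x_0)\big\rangle. \tag{4}
$$

As in the original theorem, $q_0$ is assumed to decay at infinity, so that there is no boundary term. Both the original proof and ours start from equation 4.

### 2.3 Regularity

The original theorem leaves smoothness and integrability implicit, and its proof takes expectations of Taylor remainders. Some condition of this kind is needed even for the statement to make sense. For example, if $q_0=\mathcal{N}(0,1)$ and $p_0\propto q_0\exp(e^{-x^2}\sin e^{x^2})$, then the constant $K$ in equation 6 below is infinite. We make the convention explicit as follows, and assume it throughout, with $0<\eta\le t_0$.

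**(R)** The densities are positive, and for some $t_0>0$ the scores of $p_t$ and $q_t$ are $C^3$ in $(t,x)$ for $|t|\le t_0$. The second moments of $a_t,a_t',a_t'',a_t'''$ are bounded on $[-t_0,t_0]$, and that of $b_t''$ is bounded on $[0,t_0]$.

Primes denote derivatives in $t$. The moment bounds ensure that Taylor's formula holds in mean square. Proposition 3 gives conditions on $p_0$ and $q_0$ alone that imply (R).

## 3 Analysis of VSD and PFD

### 3.1 The gap is a difference of two squares

Since $a_t$ and $b_t$ have the same law, $\mathbb{E}\|a_t\|^2=\mathbb{E}\|b_t\|^2$. Expanding both squares and using $a_0=b_0=G_0(x_0)$ therefore gives

$$
\mathbb{E}\|a_t-a_0\|^2-\mathbb{E}\|b_t-b_0\|^2=2\,\mathbb{E}\big\langle b_t-a_t,\,G_0(x_0)\big\rangle.
$$

Integrating against $w(t)/2$ and using equations 3 and 4, we obtain an exact identity.

**Observation 1.** *The gap between the two rates is*

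$$
\left.\frac{\mathrm{d}D_{\mathrm{KL}}}{\mathrm{d}\tau}\right|_{\mathrm{VSD}}
-\left.\frac{\mathrm{d}D_{\mathrm{KL}}}{\mathrm{d}\tau}\right|_{\mathrm{PFD}}
=\frac12\int_0^\eta w(t)\Big(\mathbb{E}\|a_t-a_0\|^2-\mathbb{E}\|b_t-b_0\|^2\Big)\,\mathrm{d}t. \tag{5}
$$

Both $a_t$ and $b_t$ can be read as estimates of the steepest-descent direction $G_0(x_0)$. Equation 5 says that the method with the smaller weighted mean-square error descends faster.

### 3.2 PFD descends faster at small noise

Gaussian noise displaces a particle by order $t$. The PF-ODE starts with zero velocity, so it displaces a particle only by order $t^2$. The leading term of equation 5 thus comes from VSD alone, which gives the theorem. The proof is in Appendix A.

**Theorem 2** (Ramanan & Rajagopalan, 2026, Theorem 5). *Define*

$$
C_\eta=\frac12\int_0^\eta w(t)\,t^2\,\mathrm{d}t>0,
\qquad
K=\mathbb{E}\big\|\nabla^2\log p_0(x_0)-\nabla^2\log q_0(x_0)\big\|_F^2. \tag{6}
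$$

*When both methods start from the same $q_0$, as $\eta\to0$,*

$$
\left.\frac{\mathrm{d}D_{\mathrm{KL}}}{\mathrm{d}\tau}\right|_{\mathrm{VSD}}
-\left.\frac{\mathrm{d}D_{\mathrm{KL}}}{\mathrm{d}\tau}\right|_{\mathrm{PFD}}
=C_\eta\big(K+O(\eta^2)\big). \tag{7}
$$

*Moreover, the left-hand side is non-negative once $\eta$ is small enough.*

**Comparison with the original proof.** (i) The Laplacian term for VSD, the drift term for PFD, the Langevin generator, and the integration by parts for its Dirichlet energy are all absent. The constant $K$ arises directly as the second moment of $a_0'$. (ii) When $K=0$, as for two Gaussians with a common covariance, equation 7 does not determine the sign of the gap. The last assertion then needs its own argument, which the original proof does not give. Equality of the marginals shows in one line that the gap is exactly zero.

The next proposition, proved in Appendix B, is not used in the proof of Theorem 2. It shows that the conventions of Section 2 hold for a broad class of densities.

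**Proposition 3.** *Let $W(s)$ be one of $1$, $1+s$, or $e^s$. Suppose that $p_0$ and $q_0$ are positive, bounded, and smooth. Suppose also that each derivative of positive order of $\log p_0$ and $\log q_0$ is bounded by $C\,W(\|x\|)^m$ for some $C$ and $m$, and that $W(\|x_0\|)$ has finite moments of all orders. Then (R) holds with $t_0=1$, and the boundary term in equation 4 vanishes for both methods.*

The three choices of $W$ cover, respectively, any two Student $t$ distributions, any two finite mixtures of non-degenerate Gaussians, and Neal's funnel as the target with such a mixture as $q_0$. This includes all three synthetic targets of Ramanan & Rajagopalan (2026).

## 4 Conclusion

We derived the small-noise comparison of PFD and VSD from the equality of their noisy marginals. The gap between their KL rates is exactly half the difference between their weighted mean-square errors in estimating the clean score difference. At noise level $t$, this error is $Kt^2+O(t^4)$ for VSD and $O(t^4)$ for PFD, which accounts for both the sign and the size of the gap.

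## A Proof of Theorem 2

Let $H=\nabla G_0(x_0)$, so that $\mathbb{E}\|H\epsilon\|^2=\mathbb{E}\|H\|_F^2=K$. Since $G_t$ is even in $t$, its time derivative vanishes at $t=0$. The chain rule, together with $u_0=0$, gives

$$
a_0'=H\epsilon,\qquad b_0'=0.
$$

By (R) and Taylor's formula with integral remainder, we have, in $L^2$,

$$
a_t-a_0=tH\epsilon+\tfrac12t^2a_0''+O(|t|^3),\qquad b_t-b_0=O(t^2).
$$

Hence, for some constant $c$,

$$
\mathbb{E}\|a_t-a_0\|^2=Kt^2+ct^3+O(t^4),\qquad \mathbb{E}\|b_t-b_0\|^2=O(t^4). \tag{8}
$$

The first expectation is even in $t$, because $G_{-t}=G_t$ and $-\epsilon$ has the same law as $\epsilon$. Thus $c=0$. Substituting equation 8 into equation 5 and using $t^4\le\eta^2t^2$ on $[0,\eta]$ proves equation 7.

If $K>0$, equation 7 makes the gap strictly positive for small $\eta$. If $K=0$, then $\nabla G_0\equiv0$, so $G_0$ is a constant vector. By equations 3 and 4, the gap is then $\int_0^\eta w(t)\langle\mathbb{E}b_t-\mathbb{E}a_t,G_0\rangle\,\mathrm{d}t=0$. ∎

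## B Proof of Proposition 3

Call a function of $(t,x)$ *moderate* if, for some $C$ and $m$, it is bounded by $C\,W(\|x\|)^m$ for all $x$ and all $|t|\le1$. We use that $W$ is non-decreasing and that $W(s+s')\le W(s)W(s')$.

Let $r$ be $p_0$ or $q_0$. For a spatial multi-index $\alpha$, the ratio $\partial^\alpha r/r$ is a polynomial in the derivatives of $\log r$ of positive order, so $|\partial^\alpha r(x)|\le C\,W(\|x\|)^m\,r(x)$. In particular, the derivatives of $r$ grow at most exponentially. Hence $r_t(x)=\mathbb{E}\,r(x+t\epsilon)$ is positive and smooth in $(t,x)$, and for $0<|t|\le1$,

$$
\frac{|\partial^\alpha r_t(x)|}{r_t(x)}\le\frac{C}{D}\int W(\|y\|)^m\,k(y)\,r(y)\,\mathrm{d}y,
\qquad k(y)=e^{-\|y-x\|^2/(2t^2)},\quad D=\int k\,r. \tag{9}
$$

We bound this posterior average in the spirit of the score estimate of Polyanskiy & Wu (2016). Choose $R$ so that the ball $\|y\|\le R$ has $r$-mass at least $1/2$, and put $\ell=\|x\|+R$. Then $D\ge\frac12e^{-\ell^2/(2t^2)}$. If $\|y-x\|\le\ell$, we have $W(\|y\|)\le W(\|x\|+\ell)$. If $\|y-x\|=\ell+s$ with $s>0$, we have $W(\|y\|)\le W(\|x\|+\ell)W(s)$ and $k(y)\le2De^{-s^2/2}$. The bound in equation 9 is therefore at most

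$$
C\,W(2\|x\|+R)^m\Big(1+2\sup_{s>0}W(s)^me^{-s^2/2}\Big),
$$

so $\partial^\alpha r_t/r_t$ is moderate. The heat equation $\partial_tr_t=t\Delta r_t$ extends this to mixed derivatives in $(t,x)$. Every derivative of $\log r_t$ of positive order is a polynomial in these ratios. It follows that $G$, $u$, and all their derivatives are moderate.

The $j$-th derivative of $a_t$ is $(\partial_t+\epsilon\cdot\nabla)^jG$ evaluated at $x_0+t\epsilon$, and that of $b_t$ is $(\partial_t+u\cdot\nabla)^jG$ evaluated at $\Phi_t(x_0)$. Both points have law $q_t$, and for every $m\ge0$ and $|t|\le1$,

$$
\int W(\|x\|)^m\,q_t(x)\,\mathrm{d}x\le\mathbb{E}\big[W(\|x_0\|)^m\big]\;\mathbb{E}\big[W(\|\epsilon\|)^m\big]<\infty.
$$

The Cauchy–Schwarz inequality now gives (R).

Finally, each velocity $v$ in equation 3 lies in $L^2(q_0)$ by (R), and integrating $G_0$ along rays gives $|\log(p_0/q_0)(x)|\le C(1+\|x\|)W(\|x\|)^m$. Insert a cutoff $\chi(x/L)$ in equation 4, where $L\ge1$ and $\chi$ is smooth, compactly supported, and equal to $1$ on the unit ball. The resulting boundary term is at most a constant times

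$$
\mathbb{E}\big[\|v(x_0)\|\,W(\|x_0\|)^m\,\mathbf{1}_{\{\|x_0\|\ge L\}}\big],
$$

which tends to zero as $L\to\infty$. ∎
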